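# Averaging over Prices: An Exactly Solvable Scheduler for Servers with Bilinear Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportionally fair allocation with marginal costs is used to maximize the reward of job-server assignments in multi-class, multi-server queues. Its known guarantees are drift bounds for memoryless service times. We ask whether it has an exactly solvable counterpart, and show that it does. The counterpart averages the demand of the jobs over a log-concave distribution of server prices. It uses no traffic parameters and solves the usual allocation problem to within $J/V$, where $J$ is the number of server classes and $V$ is the weight given to rewards.

In continuous time with Poisson arrivals, the system is stable under the natural load condition for all class-dependent service time distributions with finite means. Its stationary distribution is an explicit Poisson mixture. The rate of reward loss has an exact formula, is at most $(J-1)/V$, and equals $k/V+O(1/V^2)$, where $k$ counts the critically loaded groups of servers. Increasing $V$ linearly in time gives an exact finite-horizon identity. For unknown bilinear rewards and service times with a finite $p$-th moment, $1<p\le2$, we deduce regret $\tilde O(T^{1/p})$ and mean queue length $\tilde O(T^{1-1/p})$. The regret exponent is optimal, and neither bound depends on the number of job classes. We also find the exact first-order loss of the original weighted allocation under exponential service times.

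*Key words:* scheduling, reward maximization, proportional fairness, insensitivity, heavy tails, bilinear bandits

## 1. Introduction

Computing clusters and online labor platforms must assign jobs to the servers that suit them without letting too many jobs accumulate. Kim and Vojnović (2021), building on Hsu et al. (2022), do this by maximizing a proportional fairness term minus a linear assignment cost, while a bandit algorithm learns the costs from job and server features. A parameter $V$ sets the balance: the loss of reward per unit time is $O(1/V)$ and the mean queue length is $O(V)$.

Their analysis assumes geometric service times. Its loss bound grows with the number of job classes and with the square of the number of servers. If mean service times differ across classes, it also needs more than the natural load condition. These restrictions matter because cluster workloads, including the trace used in their experiments, are very heavy-tailed (Tirmazi et al. 2020).

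Without costs, proportional fairness has close relatives whose stationary distributions are explicit and *insensitive*, meaning that they depend on service times only through their means. This suggests a question that appears not to have been considered.

> Does proportionally fair allocation *with marginal costs* have an exactly solvable counterpart?

Insensitivity constrains the total service rate of each job class. A counterpart must also divide these rates among servers in a nearly reward-optimal way, without knowing the traffic.

### 1.1. Our contributions

We answer the question in the continuous-time version of the model, by averaging over server prices instead of optimizing them (Theorem 1). The stationary distribution and the loss are then explicit for all service times with finite means (Theorem 2). The loss is at most $(J-1)/V$. The corresponding bound of Kim and Vojnović is of order $n^2/(\rho_{\min}V)\ge nI/V$, for $n$ servers, $I$ job classes and smallest traffic intensity $\rho_{\min}$, and it comes with a larger queue length bound. We further show that $V$ times the loss converges to an integer determined by the oracle assignment (Theorem 3).

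Exact solvability extends to finite horizons (Theorem 4), where it replaces the Lyapunov drift argument. Combined with a bandit algorithm, it gives sublinear regret for all service times with finite means, throughout the stability region (Theorem 5). Under a $p$-th moment assumption the regret has the optimal exponent $1/p$ (Theorem 6). In this model, these results address two problems left open by Kim and Vojnović: the dependence on the number of servers, and the stability condition for unequal mean service times.

Finally, we return to the exact optimizer with priority weights. For exponential service times, its limiting loss constant is a sum of harmonic means of the weights (Theorem 7).

### 1.2. Related work

The closest work is Kim and Vojnović (2021), whose revised version retains geometric service times and has regret $\tilde O((\sqrt I+d^2)\sqrt T)$ for $d$-dimensional features. The trade-off between loss $O(1/V)$ and queue length $O(V)$ comes from the drift-plus-penalty method (Neely 2010; see also Stolyar 2005). Huang and Neely (2011) relate its queue lengths to Lagrange multipliers, and Qu and Varma (2026) study reward and queue length under arrival control. Other learning models include routing with unstructured payoffs (van Kempen et al. 2024) and scheduling with unknown contextual service rates (Bae et al. 2026). We know of no earlier exact solution for a reward-maximizing scheduler that is unaware of the traffic, and no regret bound for this problem with infinite-variance service times.

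Insensitive relatives of proportional fairness include balanced fairness and the store-and-forward allocation (Bonald and Proutière 2003, Walton 2009), and modified proportional fairness (Massoulié 2007). Insensitive routing was studied by Bonald et al. (2004) and Leino and Virtamo (2006), with blocking or throughput as the objective. If the traffic is known, static random routing to processor-sharing servers is also insensitive.

Our construction generalizes the store-and-forward allocation. For fixed routes and no costs, the analogue of our integral is the representation of closed-network partition functions of McKenna and Mitra (1982). Random prices also appear in the heavy-traffic limits of Kang et al. (2009). The new step is to let each job pay the cheapest sum of a price and a cost, and to show that the resulting division among servers is feasible and nearly optimal.

We borrow several other ideas. The integration by parts behind the loss formula is familiar from simulated annealing (Kalai and Vempala 2006). Theorem 4 uses the argument of Jarzynski (1997), known in statistics as annealed importance sampling (Neal 2001). Sagawa and Ueda (2010) observed that feedback adds an information term to such identities. Our confidence sets and rare updates follow Abbasi-Yadkori et al. (2011). The proof of Theorem 7 uses the steady-state drift method of Eryilmaz and Srikant (2012).

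### 1.3. Organization of the paper

Section 2 defines the model, Section 3 gives the algorithm and the results, and Section 4 concludes. All proofs are in the appendices.

## 2. Problem formulation

There are $I$ job classes and $J$ server classes. Server class $j$ has $n_j\ge1$ servers, and $n=\sum_jn_j$. Jobs of class $i$ arrive as a Poisson process of rate $\lambda_i>0$. Their service times are distributed as $S_i>0$, with finite mean $1/\mu_i$. All arrival processes and service times are independent, and we call them the *traffic*. Put $\lambda=\sum_i\lambda_i$, $\rho_i=\lambda_i/\mu_i$, $\boldsymbol\rho=(\rho_i)$ and $\rho=\sum_i\rho_i$. We assume
$$\delta:=1-\rho/n>0 .$$

Let $Q_i$ be the number of class-$i$ jobs present, and $|Q|=\sum_iQ_i$. An allocation is a matrix $y\ge0$ with $\sum_iy_{ij}\le n_j$ for all $j$, and $y_{ij}=0$ if $Q_i=0$. The jobs of class $i$ share the service rate $s_i=\sum_jy_{ij}$ equally. This is the continuous-time analogue of the slotted model of Kim and Vojnović. As in that model, a job may use several servers at once.

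Reward accrues at rate $\langle r,y\rangle=\sum_{i,j}r_{ij}y_{ij}$, where $|r_{ij}|\le1$. The marginal costs are $c_{ij}=\gamma-r_{ij}$, for a parameter $\gamma\ge1$. For $s\ge0$ with $\sum_is_i\le n$, define
$$C(s)=\min\Big\{\langle c,f\rangle:\ f\ge0,\ \sum_jf_{ij}=s_i,\ \sum_if_{ij}\le n_j\Big\}.$$
The *oracle problem* is the case $s=\boldsymbol\rho$. Its value is $C^*$, and the oracle reward rate is $r^*=\gamma\rho-C^*$. Kim and Vojnović choose the allocation that solves
$$\text{maximize}\quad \frac1V\sum_iw_iQ_i\log s_i-\langle c,y\rangle, \tag{1}$$
with estimates in place of $c$. We take $w_i=1$ except in Section 3.4.

For a system that starts empty, let $U(t)$ be the unfinished work. The expected work done by time $t$ is $\rho t-\mathbb E U(t)$, so the regret is
$$R(t):=tr^*-\mathbb E\int_0^t\langle r,y\rangle=\mathbb E\int_0^t\langle c,y\rangle-tC^*+\gamma\,\mathbb EU(t). \tag{2}$$
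For a stationary system, the *loss* is $r^*-\mathbb E\langle r,y\rangle$.

When rewards must be learned, they are bilinear in known features $u_i,v_j\in\mathbb R^d$:
$$r_{ij}=u_i^\top\Theta v_j=z_{ij}^\top\theta,\qquad z_{ij}=\mathrm{vec}(u_iv_j^\top),\quad \theta=\mathrm{vec}(\Theta),$$
with $\|z_{ij}\|\le1$ and $\|\theta\|\le1$. At each integer time $t\ge1$ the scheduler observes
$$\xi_{ij}(t)=r_{ij}Y_{ij}(t)+\sqrt{Y_{ij}(t)}\,\varepsilon_{ij}(t),\qquad Y_{ij}(t)=\int_{t-1}^ty_{ij}.$$
The $\varepsilon_{ij}(t)$ are centered, 1-sub-Gaussian, and independent of each other and of the traffic. This scaling corresponds to adding up $Y_{ij}(t)$ noisy unit assignments.

**Additional notation.** We write $\mathbf e_i$ for the unit vectors and $\|x\|_A^2=x^\top Ax$. Logarithmic factors are omitted in $\tilde O(\cdot)$.

## 3. Algorithm and performance guarantees

### 3.1. Algorithm

Fix a nonnegative $I\times J$ matrix $b$, to be thought of as $Vc$. At server prices $\nu\in(0,\infty)^J$, a job of class $i$ faces the unit price
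$$\pi_i(\nu)=\min_j(\nu_j+b_{ij}).$$
The minimizer $j(i,\nu)$ is unique for almost every $\nu$. A job with a unit budget buys service rate $1/\pi_i(\nu)$ from server class $j(i,\nu)$. The solution of (1) is this demand at market-clearing prices, with ties suitably split.

We use random prices instead. Let $P_0$ be the law under which the $\nu_j$ are independent and exponential with rates $n_j$. Define
$$\Phi_b(Q)=\int\prod_i\pi_i(\nu)^{Q_i}\,P_0(d\nu),\qquad P_Q(d\nu)=\frac{\prod_i\pi_i(\nu)^{Q_i}}{\Phi_b(Q)}\,P_0(d\nu).$$
The **price-averaged allocation** is
$$y^b_{ij}(Q)=Q_i\int\frac{\mathbf 1\{j(i,\nu)=j\}}{\pi_i(\nu)}\,P_Q(d\nu). \tag{3}$$
It depends only on $Q$, $b$ and the capacities. The measure $P_Q$ is log-concave and $J$-dimensional, whatever the number of jobs or job classes.

**Theorem 1.** *For every $b\ge0$ and every $Q$:*

*(a) The matrix $y^b(Q)$ satisfies the capacity constraints.*

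*(b) We have $y^b(Q)=\nabla_b\log\Phi_b(Q)$, which is continuous in $b$. Each job of class $i$ is served at rate $\Phi_b(Q-\mathbf e_i)/\Phi_b(Q)$.*

*(c) If $b=Vc$ with $V>0$, the objective (1) at $y^b(Q)$ is within $J/V$ of its maximum.*

*Proof.* See Appendix A. □

For unknown rewards we take $\gamma=1$, let $V=\eta t$ grow with time, and use lower confidence bounds $\hat c$ on the costs. For an integer horizon $T$, put $K=\lceil d^2\log_2(1+nT)\rceil$ and
$$\Lambda_t=\mathrm{Id}+\sum_{t'\le t}\sum_{i,j}Y_{ij}(t')z_{ij}z_{ij}^\top,\qquad \hat\theta_t=\Lambda_t^{-1}\sum_{t'\le t}\sum_{i,j}\xi_{ij}(t')z_{ij}.$$
Let $[\,\cdot\,]$ round each coordinate to the nearest multiple of $1/(d\sqrt{K(1+nT)})$.

> **Algorithm 1: Price-averaged scheduling for bilinear rewards**
>
> **Input:** $T$ and $\eta$.
>
> **Initialize:** $A=\tilde A=\mathrm{Id}$ and $\hat c_{ij}=\max\{0,\,1-5\sqrt K\|z_{ij}\|\}$.
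>
> **At every time $t$:** use the allocation $y^b(Q(t))$ with $b=\eta t\,\hat c$.
>
> **At $t=1,\dots,T$:** while some $x$ satisfies $x^\top\Lambda_tx>2x^\top Ax$, set
> 1. $a\leftarrow(\Lambda_t-A)x/\|x\|_{\Lambda_t-A}$;
> 2. $A\leftarrow A+aa^\top$ and $\tilde A\leftarrow\tilde A+[a][a]^\top$;
> 3. $\hat c_{ij}\leftarrow\max\{\hat c_{ij},\ 1-z_{ij}^\top[\hat\theta_t]-5\sqrt K\|z_{ij}\|_{\tilde A^{-1}}\}$ for all $i,j$.

The rank-one updates and the rounding limit the number of paths that $\hat c$ can follow. The regret bound pays for the logarithm of this number.

### 3.2. Steady-state analysis

In this subsection the rewards are known and need not be bilinear, and $b=Vc$ is fixed. The duality gap of the oracle problem at prices $x\in\mathbb R_+^J$ is
$$g(x)=C^*+\sum_jn_jx_j-\sum_i\rho_i\min_j(x_j+c_{ij}).$$
By linear programming duality, $\min g=0$. We also define
$$Z(b,\boldsymbol\rho)=\int e^{\sum_i\rho_i\pi_i(\nu)}P_0(d\nu)=\sum_Q\Phi_b(Q)\prod_i\frac{\rho_i^{Q_i}}{Q_i!}. \tag{4}$$

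**Theorem 2.** *For every $V>0$ and all service time distributions with finite means, the system has a unique stationary distribution. It is generated as follows.*

1. *Draw $x\in\mathbb R^J_+$ with density proportional to $e^{-Vg(x)}$.*
2. *Given $x$, draw the $Q_i$ independently from Poisson distributions with means $V\rho_i\min_j(x_j+c_{ij})$.*
3. *Give each class-$i$ job an independent residual service time with density $\zeta\mapsto\mu_i\mathbb P(S_i>\zeta)$.*

*The loss $L(V)$ and the mean queue length satisfy*
$$L(V)=\frac JV-\mathbb E\,g(x)\le\frac{J-1}V,\qquad \mathbb E|Q|\le\frac{\rho}{n-\rho}+(\gamma+1)\rho V. \tag{5}$$

*Proof.* See Appendix B. □

The scheduler does not know $g$, which depends on $\boldsymbol\rho$. Its prices nevertheless follow the Gibbs distribution of $g$ at temperature $1/V$. The term $\rho/(n-\rho)$ is the mean queue length of one processor-sharing server with the pooled capacity $n$.

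For example, take one job class with $\rho=1$, two single servers with rewards $1$ and $0$, and $\gamma=1$. Direct integration gives
$$Z=V+2,\qquad L(V)=\frac1{V+2},\qquad \mathbb E|Q|=\frac{V+2}2,$$
for every service time distribution.

To describe the loss for large $V$, join job class $i$ to server class $j$ if some optimal oracle solution has $f_{ij}>0$. Call a connected component of this graph *critical* if every optimal solution saturates all of its server classes. Let $k$ be the number of critical components.

**Theorem 3.** *The polytope $\{x\ge0:g(x)=0\}$ has dimension $k$, and*
$$L(V)=\frac kV+O\Big(\frac1{V^2}\Big)\qquad\text{as }V\to\infty .$$
*If $k=0$, then $L(V)$ is exponentially small in $V$.*

*Proof.* See Appendix C. □

To first order, each critical component costs exactly $1/V$, regardless of its size, its rewards and its service times. The instance in Appendix F has $k=J-1$, so the constant in the loss bound (5) is sharp.

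### 3.3. Regret and queue length analysis

By Theorem 1(b), the cost rate $\langle c,y\rangle$ is the derivative of $\log\Phi_{Vc}(Q)$ in $V$. This lets us compute an exponential moment of the cumulative cost when $V$ grows linearly.

For a bounded continuous function $h\ge0$ on $\mathbb R_+$, let $\Sigma_h(t)$ be the sum of $h$ over the residual service times of the jobs present at time $t$. Put
$$\rho_i^h=\lambda_i\,\mathbb E\int_0^{S_i}e^{h(\zeta)}d\zeta .$$

**Theorem 4.** *Let $\eta>0$, and let $\hat c(\cdot)\ge0$ be a deterministic, right-continuous, entrywise nondecreasing step function with finitely many steps. Use allocation (3) with $b(t)=\eta t\,\hat c(t)$. If the system starts empty, then for all $t$,*
$$\mathbb E\exp\Big(\eta\int_0^t\langle\hat c,y\rangle+\Sigma_h(t)\Big)\le Z(b(t),\boldsymbol\rho^h). \tag{6}$$
*If $\hat c\equiv c$ and the system starts in the stationary distribution for $b=0$, then*
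$$\mathbb E\exp\Big(\eta\int_0^t\langle c,y\rangle\Big)=\delta\,Z(\eta t\,c,\boldsymbol\rho). \tag{7}$$

*Proof.* See Appendix D. □

Taking $h$ nearly linear turns $\Sigma_h$ into a multiple of the unfinished work, so (6) controls both random terms in (2) together. The service time distributions then enter through
$$\chi(\eta)=\sum_i\lambda_i\,\mathbb E\min\{\eta S_i^2,\ S_i\},$$
which tends to zero as $\eta\to0$.

**Theorem 5.** *Let $T\ge n$, $0<\eta\le1$ and $\chi(\eta)\le(n-\rho)/12$. Put $\ell=\log(2dnT/\delta)$. Under Algorithm 1, for all $t\le T$,*
$$R(t)\le B,\qquad \mathbb E|Q(t)|\le4\rho\eta t+\frac{8\eta B}\delta+\lambda,$$
*where, with an absolute implied constant,*
$$B=O\Big(\frac{J\ell+d^4\ell^2}{\eta}+T\chi(\eta)+d^2\ell\sqrt{nT}\Big).$$
*For known rewards, bilinear or not, the same holds with $\hat c\equiv c$, with the terms in $d^4$ and $d^2$ deleted and $\ell=\log(2nT/\delta)$.*

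*Proof.* See Appendix E. □

The choice $\eta=T^{-1/2}$ needs no information about the traffic. It gives regret $o(T)$ whenever the means are finite, and $\tilde O(\sqrt T)$ whenever the variances are finite.

More generally, suppose that $M_p=\sum_i\lambda_i\mathbb ES_i^p$ is finite for some $p\in(1,2]$. Then $\chi(\eta)\le M_p\eta^{p-1}$. For large $T$, the choice $\eta=((J+d^4)/(M_pT))^{1/p}$ gives
$$R(T)\le\tilde O\Big((J+d^4)^{1-1/p}(M_pT)^{1/p}+d^2\sqrt{nT}\Big), \tag{8}$$
and any upper bound may be used in place of $M_p$. The mean queue length grows as $T^{1-1/p}$, because $\eta B$ is at most polylogarithmic in $T$.

For exponential service times with common mean $1/\mu\ge1$, the bound (8) is $\tilde O((\sqrt J+d^2)\sqrt{nT/\mu})$. In their slotted model, Kim and Vojnović obtain
$$\tilde O\Big(\frac n{\sqrt{\rho_{\min}}}\sqrt{nT/\mu}+(d^2\sqrt n+dn)\sqrt T\Big).$$
Our bound replaces $n/\sqrt{\rho_{\min}}\ge\sqrt{nI}$ by $\sqrt J+d^2$. It is no larger whenever $d^4\le nI$, and it does not deteriorate as job classes are added or become rare. For larger $d$ it can be worse.

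**Theorem 6.** *For $J\ge2$, $p\in(1,2]$ and $T\ge2$, there is an instance with rewards in $\{0,1\}$, $n<2J$, $\delta\ge1/2$ and $M_p\le2J$ on which every policy has*
$$R(T)\ge(J-1)\,T^{1/p}/e .$$
*This holds even if the policy knows the rewards and the future traffic. For $J=2$ the rewards are bilinear with $d=1$.*

*Proof.* See Appendix F. □

Hence the exponent of $T$ in (8) is optimal. For known rewards, Theorem 5 gives $\tilde O(JT^{1/p})$ on these instances, so the dependence on $J$ is matched as well.

### 3.4. Extension to the exact optimizer with priority weights

The integer in Theorem 3 also governs the original allocation. For a critical component $\mathcal K$, define the harmonic mean of the weights of its job classes by
$$\bar w_{\mathcal K}=\frac{\sum_{i\in\mathcal K}\rho_i/\mu_i}{\sum_{i\in\mathcal K}\rho_i/(\mu_iw_i)} .$$

**Theorem 7.** *Let service times be exponential, $\gamma>1$ and $w_i>0$. In each state, use an exact solution of (1) with the true costs. For all large $V$ the system is positive recurrent, and its loss $L^{\rm PF}(V)$ satisfies*
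$$\lim_{V\to\infty}V\,L^{\rm PF}(V)=\sum_{\mathcal K\text{ critical}}\bar w_{\mathcal K}.$$

*Proof.* See Appendix G. □

For unit weights the limit is $k$, so averaging over prices loses nothing to first order. The theorem also shows that priority is cheaper than the earlier bound, which grows with $\max_iw_i/\rho_i$, would suggest. Weights outside critical components do not affect the limit. Within a critical component, $\bar w_{\mathcal K}$ stays bounded as long as one class keeps a bounded weight.

## 4. Conclusion

Averaging over prices changes the value of the allocation problem by at most $J/V$ and makes the queueing system exactly solvable, both in steady state and over a finite horizon. The resulting guarantees hold for general service times and do not depend on the number of job classes.

The results have three limitations. They concern continuous time and Poisson arrivals, and we do not claim them for the slotted model. They assume that the integral (3) is evaluated exactly, and we have not analyzed sampling error. Finally, exact solvability is obtained only for equal weights, in line with Walton's (2011) result that maximally stable insensitive allocations can converge only to unweighted proportional fairness. It remains open whether the term $d^4/\eta$ in Theorem 5 can be removed, and whether the exact optimizer of (1) has the limit $k$ for general service times.

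## Appendix A. Proof of Theorem 1

Let $G=\prod_i\pi_i^{Q_i}$. This function is locally Lipschitz in $(\nu,b)$, and it and its partial derivatives grow at most polynomially. For almost every $\nu$,
$$\frac{\partial G}{\partial b_{ij}}=G\,\frac{Q_i\mathbf 1\{j(i,\nu)=j\}}{\pi_i},\qquad \frac{\partial G}{\partial\nu_j}=\sum_i\frac{\partial G}{\partial b_{ij}}.$$
Dominated convergence gives the gradient formula and the continuity in (b). Summing (3) over $j$ gives the service rate.

For (a), integrate by parts in $\nu_j$:
$$\int_0^\infty\frac{\partial G}{\partial\nu_j}e^{-n_j\nu_j}d\nu_j=n_j\int_0^\infty Ge^{-n_j\nu_j}d\nu_j-G\big|_{\nu_j=0}.$$
Since $G\ge0$, integrating over the other prices and dividing by $\Phi_b(Q)$ gives $\sum_iy^b_{ij}\le n_j$.

For (c), let $\mathbb E_Q$ denote expectation under $P_Q$. The derivative in $\nu_j$ of $\nu_jGe^{-n_j\nu_j}$ integrates to zero over $(0,\infty)$. Summing over $j$ yields
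$$J+\mathbb E_Q\sum_iQ_i\frac{\nu_{j(i,\nu)}}{\pi_i}=\mathbb E_Q\sum_jn_j\nu_j .$$
Substituting $\nu_{j(i,\nu)}=\pi_i-b_{i,j(i,\nu)}$, we obtain
$$\langle b,y^b(Q)\rangle=|Q|+J-\mathbb E_Q\sum_jn_j\nu_j. \tag{9}$$

Let $y'$ be any allocation, with row sums $s'$. For every $\nu$ we have $\sum_i\pi_is_i'\le\sum_jn_j\nu_j+\langle b,y'\rangle$. Also $Q_i\log s'_i\le Q_i\log(Q_i/\pi_i)+\pi_is_i'-Q_i$ whenever $Q_i>0$. Hence
$$\sum_iQ_i\log s_i'-\langle b,y'\rangle\le\sum_iQ_i\log\frac{Q_i}{\pi_i}+\sum_jn_j\nu_j-|Q| .$$
Average over $P_Q$. The row sums of $y^b$ are $s_i=\mathbb E_Q[Q_i/\pi_i]$. By Jensen's inequality and (9), the average of the right side is at most $\sum_iQ_i\log s_i-\langle b,y^b\rangle+J$. Dividing by $V$ proves (c). □

## Appendix B. Proof of Theorem 2

We use Theorem 2 of Zachary (2007), for networks without internal transitions. It states the following. Suppose that class-$i$ jobs share equally a rate $s_i(Q)$ that is positive exactly when $Q_i>0$, and that a probability distribution $P$ satisfies
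$$P(Q)\,\mu_is_i(Q)=\lambda_iP(Q-\mathbf e_i)\quad\text{whenever }Q_i\ge1 .$$
Then $P$, together with independent residual service times as in step 3, is stationary for arbitrary service time distributions with means $1/\mu_i$.

Let $b\ge0$ be arbitrary, and put $\underline\nu=\min_j\nu_j$. Under $P_0$, the variable $\underline\nu$ is exponential with rate $n$, and $\pi_i\le\underline\nu+\max b$. Hence $Z(b,\boldsymbol\rho)<\infty$, and $Z(0,\boldsymbol\rho)=1/\delta$. By Theorem 1(b), the balance equations hold for
$$P(Q)=\frac{\Phi_b(Q)}{Z(b,\boldsymbol\rho)}\prod_i\frac{\rho_i^{Q_i}}{Q_i!}. \tag{10}$$
From any state the system empties if no job arrives for long enough. Every stationary distribution therefore charges the empty state. Distinct ergodic stationary distributions are mutually singular, so the stationary distribution is unique.

Now draw $\nu$ from the law proportional to $e^{\sum_i\rho_i\pi_i}P_0$, and then draw independent Poisson variables $Q_i$ with means $\rho_i\pi_i(\nu)$. The joint law is
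$$Z(b,\boldsymbol\rho)^{-1}\prod_i\frac{(\rho_i\pi_i(\nu))^{Q_i}}{Q_i!}\,P_0(d\nu).$$
Thus $Q$ has law (10), and the conditional law of $\nu$ given $Q$ is $P_Q$. For $b=Vc$, the density of $x=\nu/V$ is proportional to $e^{-Vg(x)}$. This proves the description in the theorem.

It follows that $\mathbb Es_i=\mathbb E[Q_i/\pi_i(\nu)]=\rho_i$, so $L(V)=\mathbb E\langle c,y\rangle-C^*$. Taking expectations in (9),
$$V\,\mathbb E\langle c,y\rangle=J+\mathbb E\Big[\sum_i\rho_i\pi_i-\sum_jn_j\nu_j\Big]=J+VC^*-V\,\mathbb Eg(x).$$
This is the loss formula.

Adding $t\ge0$ to all coordinates of $\nu$ multiplies its density by $e^{-(n-\rho)t}$. So $\underline\nu$ is exponential with rate $n-\rho$. The queue bound follows from $\pi_i\le\underline\nu+(\gamma+1)V$. Finally, with $\underline x=\underline\nu/V$,
$$g(x)=(n-\rho)\underline x+g(x-\underline x\mathbf 1)\ge(n-\rho)\underline x .$$
Hence $\mathbb Eg(x)\ge1/V$, which gives the loss bound. □

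## Appendix C. Proof of Theorem 3

The dual of the oracle problem maximizes $\sum_i\rho_i\varphi_i-\sum_jn_jx_j$ subject to $\varphi_i\le x_j+c_{ij}$ and $x\ge0$. At an optimum, $x$ determines $\varphi$. So the optimal set projects bijectively onto $X^*=\{x\ge0:g(x)=0\}$.

Take a strictly complementary pair of optimal solutions $f$ and $(\varphi^0,x^0)$. By complementary slackness, the support of $f$ is the graph of Section 3.2, and $f$ saturates a server class exactly when all optimal solutions do. Every dual optimum satisfies $\varphi_i=x_j+c_{ij}$ on the edges of this graph, and $x_j=0$ on unsaturated classes. All other dual constraints are strict at $(\varphi^0,x^0)$.

The affine hull of the dual optimal set is therefore obtained from $(\varphi^0,x^0)$ by adding one free constant on each critical component, and $(\varphi^0,x^0)$ is a relative interior point. In particular, $\dim X^*=k$.

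Let $\Omega(t)$ be the volume of $\{x\ge0:g(x)\le t\}$. Since $g(x)\ge\delta\sum_jn_jx_j-(\gamma+1)\rho$, these sets are bounded and $\Omega(t)=O((1+t)^J)$.

The function $g$ is a maximum of finitely many affine functions. By Hoffman (1952), the distance to the solution set of a feasible linear system is at most a constant times the largest violation. Together with the Lipschitz property, this shows that $g(x)$ and $\mathrm{dist}(x,X^*)$ are within constant factors on $\mathbb R^J_+$. The $t$-neighborhood of $X^*$ has volume $O(t^{J-k})$ as $t\to0$, and its intersection with $\mathbb R^J_+$ contains $X^*+[0,t/\sqrt J]^J$. Hence $\Omega(t)$ is of exact order $t^{J-k}$ near zero.

Choose $t_0>0$ such that the epigraph of $g$ has no vertex with height in $(0,t_0]$. On this interval the sublevel sets have a fixed combinatorial type, and their vertices are affine in $t$. So $\Omega$ is a polynomial of degree at most $J$ there. Consequently $\Omega(t)=\alpha t^{J-k}(1+O(t))$ for some $\alpha>0$. If $k=0$, then $\Omega(t)=\alpha t^J$ on all of $(0,t_0]$.

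By Fubini's theorem,
$$\mathbb Eg(x)=\frac{\int_0^\infty(Vt-1)\,\Omega(t)e^{-Vt}dt}{V\int_0^\infty\Omega(t)e^{-Vt}dt}.$$
This ratio equals $m/V$ when $\Omega(t)=\alpha t^m$, and the range $t>t_0$ contributes an exponentially small amount to each integral. Hence $\mathbb Eg(x)=(J-k)/V+O(V^{-2})$, with an exponentially small error if $k=0$. The theorem now follows from (5). □

## Appendix D. Proof of Theorem 4

Let $X(t)$ be the state, including residual service times. Let $m_b$ be the stationary distribution from Appendix B multiplied by $Z(b,\boldsymbol\rho)$. By (10):

- $m_b$ is invariant for the dynamics with fixed matrix $b$;
- $dm_{b'}/dm_b=\Phi_{b'}(Q)/\Phi_b(Q)$;
- $m_b$ gives mass one to the empty state.

**Step 1: piecewise constant matrices.** Take a partition $0=t_0<\dots<t_N=t$ that contains the jump times of $\hat c$ in $[0,t]$. Let $X^N$ be the system that uses $b(t_{l-1})$ on $[t_{l-1},t_l)$. Put
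$$M^N=\prod_{l=1}^N\frac{\Phi_{b(t_l)}(Q^N(t_l))}{\Phi_{b(t_{l-1})}(Q^N(t_l))}.$$
The initial law is at most $m_0$. Running the dynamics over $[t_{l-1},t_l]$ preserves domination by $m_{b(t_{l-1})}$. Multiplying by the $l$-th factor turns this into domination by $m_{b(t_l)}$. By induction,
$$\mathbb E\big[M^N\psi(X^N(t))\big]\le\int\psi\,dm_{b(t)}\quad\text{for all measurable }\psi\ge0. \tag{11}$$
For $\psi=e^{\Sigma_h}$, integrating over the residual service times replaces each $\rho_i$ by $\rho_i^h$. By (4), the right side is then $Z(b(t),\boldsymbol\rho^h)$.

The function $\Phi_b$ is nondecreasing in $b$, and $b(t_l)\ge\eta t_l\hat c(t_{l-1})$. Theorem 1(b) therefore gives
$$\log M^N\ge\eta\sum_{l=1}^N\int_{t_{l-1}}^{t_l}\big\langle\hat c(t'),\,y^{b(t')}(Q^N(t_l))\big\rangle\,dt'. \tag{12}$$

**Step 2: refining the partition.** Let the mesh tend to zero. Fix the traffic on $[0,t]$, which consists of finitely many jobs. After time $t$, freeze the matrix at $b(t)$ and admit no arrivals.

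By Theorem 1(b), the service rates of jobs, as functions of time and of the finitely many possible vectors $Q$, are bounded above and away from zero, and they converge uniformly. In particular the departure times are bounded. Along any subsequence on which they converge, the queue lengths converge locally uniformly away from finitely many times. By bounded convergence, each job receives exactly its service time between its arrival and its limiting departure. These conditions determine the trajectory event by event. So the limit is the trajectory of the system in the theorem, and the full sequence converges to it.

The right side of (12) thus converges to $\eta\int_0^t\langle\hat c,y\rangle$. Every job with positive residual service time in $X(t)$ is present in $X^N(t)$ for large $N$, and its residual service time converges. Since $h$ is continuous and nonnegative, $\liminf\Sigma_h^N(t)\ge\Sigma_h(t)$. Fatou's lemma and (11) give (6).

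For (7), the initial law is $\delta m_0$, so Step 1 gives $\mathbb EM^N=\delta Z(\eta tc,\boldsymbol\rho)$. Now (12) is an equality, and $M^N\le e^{\eta(\gamma+1)nt}$. Step 2 applies with the initial jobs treated as arrivals at time zero. Bounded convergence completes the proof. □

## Appendix E. Proof of Theorem 5

### E.1. Proof outline

Here $\gamma=1$, so $0\le c_{ij}\le2$. Lemma 1 bounds the right side of (6). Lemma 2 shows that the estimated costs are accurate lower bounds and follow one of few possible paths. We sum (6) over these paths and then choose $h$.

### E.2. Proof of the theorem

**Lemma 1.** *Let $\boldsymbol\rho'\ge\boldsymbol\rho$ and $\Delta=\sum_i(\rho_i'-\rho_i)\le(n-\rho)/2$. For all $V\ge0$,*
$$\log Z(Vc,\boldsymbol\rho')\le V(C^*+2\Delta)+1+J\log\frac{2(1+2nV)}\delta .$$

*Proof.* Extra load can be placed on any spare capacity at cost at most 2 per unit. Hence
$$C(s')\le C(s)+2\sum_i(s_i'-s_i)\quad\text{if }s\le s'\text{ and }\sum_is_i'\le n. \tag{13}$$
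Let $f'$ attain $C(\boldsymbol\rho')$. Put $\alpha=1/(1+2nV)$ and $f_{ij}=(1-\alpha)f'_{ij}+\alpha\rho_i'n_j/n$. Then $f$ has row sums $\rho'_i$, column sums at most $(1-\alpha\delta/2)n_j$, and cost at most $C^*+2\Delta+2\alpha n$. Therefore
$$\sum_i\rho_i'\pi_i(\nu)\le\sum_{i,j}f_{ij}(\nu_j+Vc_{ij})\le\Big(1-\frac{\alpha\delta}2\Big)\sum_jn_j\nu_j+V(C^*+2\Delta)+1 .$$
Exponentiate and integrate against $P_0$. □

**Lemma 2.** *There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c\mid\text{traffic})\le1/T$ on which:*

*(a) $\hat c\le c$ at all times, and $\int_0^T\langle c-\hat c,y\rangle\le21K\sqrt{nT}$;*

*(b) the path $\hat c(\cdot)$ lies in a deterministic set of at most $e^H$ nonnegative, nondecreasing step functions bounded by $c$, where $0\le H=O(d^4\ell^2)$.*

*Proof.* We have $\Lambda_T\preceq(1+nT)\mathrm{Id}$, so $\det\Lambda_T\le2^K$. Conditionally on the traffic, the regressors $\sqrt{Y_{ij}(t)}z_{ij}$ are determined by earlier noise. Theorem 2 of Abbasi-Yadkori et al. (2011) then gives an event $\mathcal E$ of the required probability on which
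$$\|\hat\theta_t-\theta\|_{\Lambda_t}\le1+\sqrt{\log\det\Lambda_t+2\log T}\le1+\sqrt{3K\log2}\quad\text{for all }t\le T.$$
Rounding moves a vector by at most $1/(2\sqrt{K(1+nT)})$. So $\|[\hat\theta_t]-\theta\|_{\Lambda_t}\le3\sqrt K$ on $\mathcal E$.

In each pass of the while loop, the Cauchy–Schwarz inequality gives $aa^\top\preceq\Lambda_t-A$. Hence $A\preceq\Lambda_t$ is preserved, and $\|a\|^2\le nT$. Also
$$a^\top A^{-1}a\ge\frac{(a^\top x)^2}{x^\top Ax}=\frac{x^\top(\Lambda_t-A)x}{x^\top Ax}>1 .$$
Each pass thus more than doubles $\det A$, so there are at most $K$ passes in total.

For any vector $x$, the norm $\|x\|_A$ is the Euclidean norm of $(x,a_1^\top x,a_2^\top x,\dots)$, where $a_1,a_2,\dots$ are the vectors added so far. Rounding them changes this norm by at most $\|x\|/2\le\|x\|_A/2$. Therefore $A/4\preceq\tilde A\preceq9A/4$.

On $\mathcal E$, at every pass,
$$|z_{ij}^\top([\hat\theta_t]-\theta)|\le3\sqrt K\|z_{ij}\|_{A^{-1}}\le5\sqrt K\|z_{ij}\|_{\tilde A^{-1}}\le10\sqrt K\|z_{ij}\|_{A^{-1}}.$$
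The same holds at initialization with $0$ in place of $[\hat\theta_t]$. Hence at all times
$$0\le c_{ij}-\hat c_{ij}\le13\sqrt K\|z_{ij}\|_{A^{-1}}.$$

At most $K$ unit intervals end with a pass, and each contributes at most $2n$ to the integral in (a). On every other interval $(t-1,t)$ we have $\Lambda_t\preceq2A$. Moreover,
$$\sum_{i,j}Y_{ij}(t)\|z_{ij}\|^2_{\Lambda_t^{-1}}=\mathrm{tr}(\mathrm{Id}-\Lambda_t^{-1}\Lambda_{t-1})\le\log\frac{\det\Lambda_t}{\det\Lambda_{t-1}},$$
and these terms sum to at most $K$. By the Cauchy–Schwarz inequality, those intervals contribute at most $13\sqrt K\sqrt{nT}\sqrt{2K}\le19K\sqrt{nT}$. Since $n\le T$, part (a) follows.

The path of $\hat c$ is determined by a list of at most $K$ triples $(t,[a],[\hat\theta_t])$. On $\mathcal E$, the rounded vectors lie in a ball of radius $\sqrt{nT}+4\sqrt K$, which contains $e^{O(d^2\ell)}$ grid points. So there are $e^{O(Kd^2\ell)}$ possible lists. Keeping those whose paths are bounded by $c$ proves (b). □

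Fix $t\le T$ and $\tau\in\{0,\delta/8\}$, and take $h(\zeta)=\tau+\min\{2\eta\zeta,1\}$. Then
$$\Sigma_h(t)=\tau|Q(t)|+2\eta U^\flat(t),$$
where $U^\flat$ is the unfinished work with each residual service time truncated at $1/(2\eta)$.

We have $e^u\le1+2u$ on $[0,1]$ and $\int_0^S\min\{2\eta\zeta,1\}d\zeta\le\min\{\eta S^2,S\}$. Writing $\chi=\chi(\eta)$, we get $\sum_i\rho_i^h\le e^\tau(\rho+2\chi)$. So Lemma 1 applies to $\boldsymbol\rho^h$, with
$$\Delta\le2\tau\rho+3\chi\le(n-\rho)/2 .$$

Let $W=\eta\int_0^t\langle\hat c,y\rangle+\Sigma_h(t)\ge0$. For each path $\omega$ in the set of Lemma 2(b), let $W^\omega$ be the same quantity in the system driven by $\omega$ and by the same traffic. The traffic and the cost path determine the trajectory. Hence $\mathbf 1_{\mathcal E}e^W\le\sum_\omega e^{W^\omega}$, and no independence between learning and queueing is needed.

By Theorem 4 and the monotonicity of $Z$ in $b$, we have $\mathbb E[\mathbf 1_{\mathcal E}e^W]\le e^HZ(\eta tc,\boldsymbol\rho^h)$. Since $Z\ge1$, Jensen's inequality and Lemma 1 give
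$$\mathbb E[\mathbf 1_{\mathcal E}W]\le\log\big(1+e^HZ(\eta tc,\boldsymbol\rho^h)\big)\le\eta t\,(C^*+4\tau\rho+6\chi)+N_0, \tag{14}$$
where $N_0=2+H+J\log(2(1+2nT)/\delta)$.

We now pass to the true costs and the untruncated work, which adds three terms.

- On $\mathcal E$, replacing $\hat c$ by $c$ adds at most $21K\sqrt{nT}$ to the cumulative cost.
- Since $(S-1/(2\eta))_+\le\min\{\eta S^2,S\}$, summing over all arrivals gives $\mathbb E[U(t)-U^\flat(t)]\le T\chi$.
- Conditioning on the traffic shows that $\mathcal E^c$ contributes at most $(2nT+2\rho T)/T\le4n$ to $\mathbb E[\int_0^t\langle c,y\rangle+2U(t)]$.

Put $B=N_0/\eta+8T\chi+21K\sqrt{nT}+4n$, which has the stated order. Dividing (14) by $\eta$, we obtain
$$\Big(\mathbb E\int_0^t\langle c,y\rangle+2\,\mathbb EU(t)-tC^*\Big)+\frac\tau\eta\,\mathbb E\big[\mathbf 1_{\mathcal E}|Q(t)|\big]\le4\tau\rho t+B. \tag{15}$$

With $\tau=0$, (15) and (2) give $R(t)\le B$.

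The term in parentheses is nonnegative. To see this, apply (13) with $s'=\boldsymbol\rho$ and with $s$ the row sums of $t^{-1}\mathbb E\int_0^ty$. With $\tau=\delta/8$, (15) therefore gives
$$\mathbb E[\mathbf 1_{\mathcal E}|Q(t)|]\le4\rho\eta t+8\eta B/\delta .$$
Conditioning on the traffic gives $\mathbb E[\mathbf 1_{\mathcal E^c}|Q(t)|]\le\lambda$, and the queue bound follows.

For known rewards there is one path, no estimation error and no exceptional event. The same proof then applies with $H=0$ and $B=N_0/\eta+8T\chi$. □

## Appendix F. Proof of Theorem 6

Take $I=J-1$, $n_j=1$ for $j<J$, $n_J=J$, and $r_{ij}=\mathbf 1\{i=j\}$. In each class, jobs of size $T^{1/p}$ arrive at rate $1/T$, and jobs of size 1 arrive at rate $1-T^{1/p-1}$. Then $\rho_i=1$, $\lambda_i\mathbb ES_i^p\le2$ and $r^*=J-1$.

Let $D_i$ be the work of class $i$ that arrives by time $T$. No policy earns more than $\sum_i\min\{T,D_i\}$, so $R(T)\ge\sum_i\mathbb E(T-D_i)_+$. With probability $1/e$, class $i$ receives no large job. Given this event, $T-D_i$ has mean $T^{1/p}$. Hence $\mathbb E(T-D_i)_+\ge T^{1/p}/e$.

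For $J=2$, the rewards are given by $u_1=v_1=\Theta=1$ and $v_2=0$. □

## Appendix G. Proof of Theorem 7

Implied constants in this proof may depend on the instance, but not on $V$ or the state. Put
$$q_i=\frac{w_iQ_i}{V\rho_i},\qquad \sigma=s-\boldsymbol\rho,\qquad a_i=\frac{\rho_i}{\mu_iw_i},\qquad \|q\|_a^2=\sum_ia_iq_i^2 .$$
The vector $\sigma$ is bounded. The process $q$ has bounded jump rates and jumps of size $O(1/V)$. The drift of $q_i$ is $-\sigma_i/(Va_i)$. Let $\mathcal L$ be its generator.

The optimality conditions for (1) give prices $x\ge0$ such that $\varphi_i=\min_j(x_j+c_{ij})\ge\gamma-1$ satisfies $\rho_iq_i=\varphi_is_i$. Equivalently,
$$q_i-\varphi_i=\varphi_i\sigma_i/\rho_i. \tag{16}$$
Complementary slackness also gives $\langle c,y\rangle=C(s)$ and $\varphi\in\partial C(s)$.

Let $\mathcal P=\partial C(\boldsymbol\rho)$. This is the polytope of optimal dual vectors $\varphi$ described in Appendix C. Since $C$ is polyhedral and $\boldsymbol\rho$ is interior to its domain, there is $\alpha_0>0$ such that $\|\sigma\|\le\alpha_0$ implies $\varphi\in\mathcal P$.

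**Step 1: concentration near $\mathcal P$.** Let $q^\dagger$ be the projection of $q$ onto $\mathcal P$ in $\|\cdot\|_a$. Put $D=\|q-q^\dagger\|_a$ and $\Gamma=(q-q^\dagger)\cdot\sigma$. By (16),
$$\Gamma=\sum_i\varphi_i\sigma_i^2/\rho_i+(\varphi-q^\dagger)\cdot\sigma .$$
The last term is nonnegative by monotonicity of $\partial C$. Hence $\|\sigma\|^2\lesssim\Gamma\lesssim D$.

We claim that $\Gamma\gtrsim\min\{D^2,D\}$. If $\|\sigma\|\le\alpha_0$, then $D\le\|q-\varphi\|_a\lesssim\|\sigma\|$, and the claim holds. Otherwise $\Gamma\gtrsim1$. In that case put $\underline x=\min_jx_j$, so that $\varphi_i=\underline x+O(1)$ and $D\lesssim1+\underline x$. If $\underline x>0$, all servers are saturated, and so $\Gamma\ge(n-\rho)\underline x-O(1)$. Combining the two lower bounds gives $\Gamma\gtrsim1+\underline x\gtrsim D$, which proves the claim.

Bounding the distance after a jump by the distance to $q^\dagger$, we obtain
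$$\mathcal LD^4\le-\frac4VD^2\Gamma+O\Big(\frac{D^2}{V^2}+\frac1{V^4}\Big)\le-\frac2VD^2\Gamma+O(V^{-3})$$
for large $V$. For the second inequality, the term $O(D^2/V^2)$ is absorbed unless $\Gamma=O(1/V)$, and in that case $D^2=O(1/V)$.

By the Foster–Lyapunov criterion, the chain is positive recurrent and $\mathbb E[D^2\Gamma]=O(V^{-2})$ in stationarity. In particular, $Q$ has finite third moments, so linear and quadratic functions have zero mean drift. This gives $\mathbb E\sigma=0$. For fixed $\alpha>0$, both $D$ and $\Gamma$ are bounded away from zero on $\{\|\sigma\|>\alpha\}$. Therefore
$$\mathbb E\big[(1+D)\mathbf 1\{\|\sigma\|>\alpha\}\big]=O_\alpha(V^{-2}). \tag{17}$$

**Step 2: an identity for each critical component.** With $\varphi^0$ as in Appendix C, put
$$a_{\mathcal K}=\sum_{i\in\mathcal K}a_i,\qquad \sigma_{\mathcal K}=\sum_{i\in\mathcal K}\sigma_i,\qquad q_{\mathcal K}=\frac1{a_{\mathcal K}}\sum_{i\in\mathcal K}a_i(q_i-\varphi_i^0).$$
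An arrival or a departure of class $i\in\mathcal K$ changes $a_{\mathcal K}q_{\mathcal K}$ by $\pm1/(V\mu_i)$. Thus
$$\mathcal L\big(\tfrac12a_{\mathcal K}q_{\mathcal K}^2\big)=-\frac{q_{\mathcal K}\sigma_{\mathcal K}}V+\frac1{2a_{\mathcal K}V^2}\sum_{i\in\mathcal K}\frac{\rho_i+s_i}{\mu_i}.$$
Taking expectations gives
$$V\,\mathbb E[q_{\mathcal K}\sigma_{\mathcal K}]=\bar w_{\mathcal K}. \tag{18}$$

**Step 3: comparison with the loss.** Since $\mathbb E\sigma=0$, we have $L^{\rm PF}(V)=\mathbb E\psi$, where
$$\psi=C(s)-C^*-\varphi^0\cdot\sigma$$
is bounded and nonnegative. By Appendix C, $\varphi^0$ remains in $\mathcal P$ when small constants of either sign are added on the critical components. The subgradient inequality then gives $\psi\gtrsim\sum_{\mathcal K}|\sigma_{\mathcal K}|$.

Suppose that $\|\sigma\|\le\alpha\le\alpha_0$. Then $\varphi$ is a subgradient at both $s$ and $\boldsymbol\rho$, so $\psi=(\varphi-\varphi^0)\cdot\sigma$. The vector $\varphi-\varphi^0$ equals a constant $\beta_{\mathcal K}$ on each critical component and vanishes elsewhere. By (16), $q_{\mathcal K}=\beta_{\mathcal K}+O(\alpha)$. Hence
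$$\sum_{\mathcal K}q_{\mathcal K}\sigma_{\mathcal K}=(1+O(\alpha))\,\psi .$$
On $\{\|\sigma\|>\alpha\}$, both $\psi$ and $\sum_{\mathcal K}q_{\mathcal K}\sigma_{\mathcal K}$ are $O(1+D)$. By (17) and (18),
$$\sum_{\mathcal K}\bar w_{\mathcal K}=(1+O(\alpha))\,V L^{\rm PF}(V)+O_\alpha(1/V).$$
Let $V\to\infty$ and then $\alpha\to0$. □
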